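# An exact $L_1$ confidence ball from the inconsistent Grenander bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract:** The nonparametric bootstrap is inconsistent for the Grenander estimator at a point. We ask what it does to the $L_1$ error. We show that the bootstrapped $L_1$ error is conditionally asymptotically normal, and that its mean and variance agree with those of the true error up to universal factors. Removing these factors gives an $L_1$ confidence ball that needs no smoothing and no tuning parameter. Its coverage is asymptotically exact, uniformly over Hölder classes of smoothness above $5/4$. We also prove that $5/4$ is the threshold for every method: below it, no honest ball centered at the Grenander estimator has a radius within $O_P(n^{-1/2})$ of the true error.

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a non-increasing density $f$ on $[0,1]$. The Grenander estimator $\hat f_n$ is the left derivative of the least concave majorant of the empirical distribution function $\mathbb F_n$. Its error $L_n\equiv\|\hat f_n-f\|_1$ has size $n^{-1/3}$ and fluctuations of size $n^{-1/2}$. For smooth $f$, Groeneboom et al. [10] proved that
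$$\sqrt n\{L_n-n^{-1/3}\mu(f)\}\rightsquigarrow N(0,\sigma^2),\qquad \mu(f)\equiv2\mathrm E|\mathbb C|\int_0^1|f\dot f/2|^{1/3},$$
where $\mathbb C$ has Chernoff's distribution and $\sigma^2$ is universal. Durot [6] obtained this when $\dot f$ is Hölder of order above $3/4$. To turn the result into a confidence ball, one has to estimate $\mu(f)$ with error $o_P(n^{-1/6})$.

Kosorok [13] proved that the nonparametric bootstrap fails for $\hat f_n$ at a point (see also Sen et al. [16]). For the $L_1$ ball he therefore resampled from a kernel estimator, assuming a bounded second derivative and a bandwidth between $n^{-1/5}$ and $n^{-1/6}$. Durot et al. [7] likewise justify a smoothed bootstrap for $L_1$ tests.

For pointwise inference one can now reshape the bootstrap (Cattaneo et al. [3]), studentize by block lengths (Deng et al. [5]), or, in regression, recalibrate credible intervals through a universal limit law (Chakraborty and Ghosal [4]). For global error, Bellec [2] gives tuning-free Euclidean balls in isotonic regression. These have the right order of magnitude but are conservative.

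To our knowledge, nobody has asked how the inconsistent bootstrap behaves for the $L_1$ error. Its mistake at a point is random, but the $L_1$ norm averages about $n^{1/3}$ nearly independent mistakes. In Section 2 we prove that only universal constants survive this averaging. The density need not even be continuous.

In Section 3 we divide out the constants. The resulting ball has asymptotically exact coverage as soon as $\dot f$ is Hölder of order above $1/4$, and a single resample suffices. In Section 4 we show that no procedure can calibrate the ball to order $n^{-1/2}$ when the order is below $1/4$. In this sense the inconsistent bootstrap is optimal. Section 5 relates this to a question in [13] and lists what remains open.

## 2. Bootstrap fluctuations

Let $I_1,\dots,I_n$ be independent and uniform on $\{1,\dots,n\}$, independent of the data $\mathcal X_n$. Compute $\mathbb F_n^*$ and $\hat f_n^*$ from $X_{I_1},\dots,X_{I_n}$, and set
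$$L_n^*\equiv\|\hat f_n^*-\hat f_n\|_1,\qquad M_n\equiv\mathrm E(L_n^*\mid\mathcal X_n).$$
We use two assumptions. In the second, $K\ge3$ and $\beta\in[1,2]$ are fixed.

A1. $f$ is bounded and non-increasing, and $\dot f<0$ almost everywhere on $[0,1]$.

A2. $f$ is differentiable, $f$ and $-\dot f$ take values in $[1/K,K]$, and $|\dot f(s)-\dot f(t)|\le K|s-t|^{\beta-1}$.

Let $\mathcal F_\beta$ be the class of densities satisfying A2. For $\beta=1$ the last condition is automatic. The letters $c,C$ denote positive constants that may change from line to line, and "majorant" means least concave majorant.

Let $\mathbb Z,\mathbb Z^*$ be independent two-sided Brownian motions. Put $Y(h)\equiv\mathbb Z(h)-h^2$ and $Y^*\equiv Y+\mathbb Z^*$, and let $S,S^*$ be the left derivatives of their majorants. The pair $(S(h)+2h,S^*(h)+2h)$ is stationary. Its components are distributed as $2\mathbb C$ and $2^{4/3}\mathbb C$, and $\mathbb C$ has a positive, continuous, symmetric density (Groeneboom [8]). The vertices of either majorant form a stationary point process. Its intensity is finite, because the expected number of faces with slope in a bounded interval is finite (Groeneboom [9], Lemma 2.3).

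We need three further almost sure properties.

- Neither majorant touches its path at $0$, by the law of the iterated logarithm. Thus $0$ is interior to maximal intervals $J$ and $J^*$ on which $S$ and $S^*$ are constant.
- No line supports $Y$ or $Y^*$ at three points. Indeed, among three disjoint rational intervals the first two determine the line, and the maximum gap on the third then has a continuous conditional law.
- $S^*(0)\ne S(0)$. Given $\mathbb Z$, the process $Y^*(h)-S(0)h$ has a unique maximizer, whereas equality would give it two.

Define
$$A\equiv\frac1{|J|}\int_J\operatorname{sgn}(S(h)+2h)\,dh,\quad G\equiv\frac1{|J^*|}\int_{J^*}\operatorname{sgn}(S^*-S),\quad H\equiv\frac1{|J|}\int_J\operatorname{sgn}(S^*-S),$$
and $\xi(\mathbb Z)\equiv(A,\mathrm E[G-H\mid\mathbb Z])^T$. The reflection $h\mapsto-h$ shows that $A$, $G$ and $H$ have mean zero. Write $\mathbb Z_u\equiv u\mathbb Z+\sqrt{1-u^2}\,\mathbb Z'$ for a further independent copy $\mathbb Z'$, and define $\mathbb Z_u^*$ in the same way. Our universal constants are
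$$\kappa\equiv\frac{\mathrm E|S^*(0)-S(0)|}{\mathrm E|S(0)|},\qquad\Sigma\equiv\int_0^1\mathrm E\,\xi(\mathbb Z)\xi(\mathbb Z_u)^T\,du,$$
$$\omega^2\equiv\int_0^1\mathrm E\,G(\mathbb Z,\mathbb Z^*)G(\mathbb Z,\mathbb Z_u^*)\,du,\qquad\tau^2\equiv(1,-\kappa^{-1})\,\Sigma\,(1,-\kappa^{-1})^T.$$

**Theorem 2.1.** *The constants $\kappa,\omega,\tau$ are positive and finite. Under A1:*

(i) *$n^{1/3}L_n\to\mu(f)$ and $n^{1/3}M_n\to\kappa\mu(f)$ in probability;*

(ii) *$\sqrt n(L_n-\mathrm EL_n,\,M_n-\mathrm EM_n)\rightsquigarrow N_2(0,\Sigma)$;*

(iii) *the conditional law of $\sqrt n(L_n^*-M_n)$ given $\mathcal X_n$ converges weakly to $N(0,\omega^2)$ in probability.*

*If $\beta>1$, then (ii) and (iii) also hold along every sequence of densities in $\mathcal F_\beta$.*

The proof needs local coordinates and three lemmas. Given $t\in(0,1)$ and a line $\ell(x)=a-b(x-t)$ with $a,b>0$, put
$$\delta\equiv\Big(\frac{4a}{nb^2}\Big)^{1/3},\qquad w\equiv\frac{b\delta}2,\qquad\nu\equiv na\delta=(nw\delta)^2,\qquad r(h)\equiv\frac{(f-\ell)(t+\delta h)}w .$$
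Let $Y_n(h)\equiv\nu^{-1/2}\{n\mathbb F_n(t+\delta h)-n\mathbb F_n(t)-\nu h\}$, and define $Y_n^*$ likewise from $\mathbb F_n^*$. Both processes have the concave mean $\Theta_n(h)=-h^2+\int_0^hr$. The slopes of their majorants are
$$S_n(h)=\{\hat f_n(t+\delta h)-a\}/w,\qquad S_n^*(h)=\{\hat f_n^*(t+\delta h)-a\}/w.$$

The binomial$(n,p)$ law is within total variation $p$ of the Poisson$(np)$ law (Barbour and Hall [1]). Apply this to the number of observations in the window $|h|\le R$, and then, given the data, to the number of bootstrap draws that fall on them. Up to $O(\delta R)$ in total variation, these observations form a Poisson process, and their bootstrap multiplicities are independent copies of a Poisson(1) variable $N$. In that model,
$$(Y_n-\Theta_n,\;Y_n^*-Y_n)(h)=\nu^{-1/2}\,\Pi\Big(\nu\int_0^hq\Big),\qquad q(h)\equiv f(t+\delta h)/a.\tag{2.1}$$
Here $\Pi$ is a two-sided, centered, unit-rate compound Poisson process with jumps $(1,N-1)$. Its covariance per unit time is the identity.

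Let $\mathcal A_R$ be the set of upper semicontinuous functions $y$, on closed intervals containing $[-R,R]$, with $|y(h)+h^2|\le R^2/200$ for $|h|\le R$ and $y(h)\le-R|h|/2$ elsewhere.

**Lemma 2.1.** (i) *Let $y$ be upper semicontinuous and within uniform distance $R^2/500$ of $\mathcal A_R$. Its majorant touches $y$ in each of $\pm[R/8,3R/8]$. Between two such points it has slope in $[-R/2,R/2]$ and is unchanged if $y$ is restricted to any interval containing $[-R,R]$.*

(ii) *Suppose $f\le K$, $a,b\in[1/K,K]$, $R\ge1$, $t\pm\delta R\in[0,1]$, and $|\int_0^hr|\le R^2/400$ for $|h|\le R$. Then each of $Y_n,Y_n^*,Y,Y^*$ lies in $\mathcal A_R$ with probability at least $1-Ce^{-cR^3}$, where $c,C$ depend only on $K$.*

*Proof.* The function $y(h)+Rh/2$ exceeds $0.055R^2$ at $R/4$ and is below $0.054R^2$ outside $[R/8,3R/8]$. Its maximizer is a contact point with a supporting line of slope $-R/2$. The mirror argument completes (i).

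For (ii), concavity gives $\Theta_n(h)\le-\frac{399}{400}R|h|$ when $|h|\ge R$. It is therefore enough that $|Y_n-\Theta_n|\le Rx/800$ on $[-x,x]$ for each $x=2^jR$, $j\ge0$. This window has expected count at most $C\nu x$, and $R\le C\sqrt\nu$. The maximal form of Bernstein's inequality bounds the failure probability by $Ce^{-cR^2x}$, and we sum over $j$. The same bound holds conditionally for $Y_n^*-Y_n$ when the count is at most $2C\nu x$, which fails with probability at most $e^{-c\nu x}$. For $Y$ and $Y^*$ use the reflection principle. $\square$

For a finitely supported measure $P$ on $(0,1]$, let $\Gamma P$ be the left derivative of the majorant of $x\mapsto P(0,x]$ on $[0,1]$. Let $U_P(v)$ be the largest maximizer of $P(0,x]-vx$. The next lemma refines the familiar fact that monotone projection contracts $L_1$ distances.

**Lemma 2.2.** *If $P'$ is $P$ plus an atom of mass $\epsilon$ at $t$, then $\Gamma P'-\Gamma P=\epsilon\pi$, where $\pi$ is a mixture of uniform probability densities on the intervals*
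$$(U_P(v),U_{P'}(v)]\ni t,\qquad\Gamma P(t)<v\le\Gamma P'(t).$$

*Proof.* We have $\Gamma P(x)\ge v$ if and only if $U_P(v)\ge x$. If $U_P(v)\ge t$ or $U_{P'}(v)<t$, the two maximizers coincide. The remaining $v$ are those in the display. Hence $(\Gamma P'-\Gamma P)(x)$ is the integral of $\mathbf 1\{U_P(v)<x\le U_{P'}(v)\}$ over these $v$. Its total mass is $\epsilon$ because $\Gamma$ preserves mass. $\square$

The last lemma is a variant of Theorem 1 of Durot [6].

**Lemma 2.3.** *Let $f\le K$ be non-increasing and $0<d\le t\wedge(1-t)$. Both $\hat f_n(t)-f(t)$ and $\hat f_n^*(t)-f(t)$ have unconditional $L_2$ norm at most $f(t-d)-f(t+d)+C(nd)^{-1/2}$.*

*Proof.* Let $\mathbb D\equiv\mathbb F_n-F$, where $F$ is the true distribution function. The min–max formula for the slope gives
$$\hat f_n(t)\le f(t-d)+\sup_{x\ge d}\frac{|\mathbb D(t-d+x)-\mathbb D(t-d)|}x .$$
The supremum of the numerator over $x\le2^jd$ has $L_2$ norm at most $C(2^jd/n)^{1/2}$. Summing over dyadic ranges of $x$ gives the upper bound, and the lower bound is symmetric. Conditioning on the data gives the same maximal inequality for $\mathbb F_n^*-\mathbb F_n$. $\square$

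*Proof of Theorem 2.1.* We use a martingale whose increments are costs of adding one point, in the manner of Penrose and Yukich [15]. Call $t\in(0,1)$ regular if $\dot f(t)$ exists and is finite and negative. At such a point take $\ell$ to be the tangent line, so that $r\to0$ locally uniformly. For sequences in $\mathcal F_\beta$ with $\beta>1$, this holds at every $t\in(0,1)$, and Steps 1–3 are unchanged.

*Step 1: the cost of one observation.* Fix $\lambda\in\mathbb R^2$ and let $W\equiv\lambda_1L_n+\lambda_2L_n^*$. Let $N_i$ be the bootstrap multiplicity of $X_i$. Delete $X_i$ from both empirical measures without renormalizing. Let $D_i(t)$ be $n$ times the change in $W$ when it is restored at position $t$. By Lemma 2.2,
$$|D_i(t)|\le|\lambda_1|+|\lambda_2|(1+N_i),\tag{2.2}$$
which is bounded in every $L_p$. We claim that for regular $t$, jointly with the local processes,
$$D_i(t)\rightsquigarrow\lambda_1A+\lambda_2(NG-H),\tag{2.3}$$
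with $N$ independent of $(\mathbb Z,\mathbb Z^*)$.

By (2.1) and Donsker's theorem, $(Y_n,Y_n^*,N_i)\rightsquigarrow(Y,Y^*,N)$ on compacts. Deleting or restoring the atom moves the paths by only $O_P(\nu^{-1/2})$. By Lemma 2.1 we may, off an event of arbitrarily small probability, compute all majorants on a fixed compact interval. Passing to an almost sure representation, the slopes converge at $0$ and almost everywhere.

In local coordinates, the levels $v$ in Lemma 2.2 tend to $S(0)$. The corresponding maximizers can accumulate only at maximizers of $Y(h)-S(0)h$, which are the two endpoints of $J$. Since the intervals contain $0$, they converge to $J$ uniformly in $v$. Thus the density $\pi_n$ of Lemma 2.2 converges in $L_1(dh)$ to the uniform density on $J$. When $N>0$, its bootstrap analogue $\pi_n^*$ converges to the uniform density on $J^*$.

With slopes computed before restoration, $n$ times the change in $L_n^*$ is
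$$\sqrt\nu\int\Big\{\big|S_n^*-S_n+\nu^{-1/2}(N_i\pi_n^*-\pi_n)\big|-|S_n^*-S_n|\Big\}\,dh .$$
Replacing $\pi_n,\pi_n^*$ by their limits costs $o(1)$. By stationarity $S^*\ne S$ almost everywhere, so dominated convergence gives the limit $NG-H$. The same argument, with $S_n+2h-r$ perturbed by $\nu^{-1/2}\pi_n$, gives $A$ for $L_n$. This proves (2.3).

*Step 2: proof of* (ii). Put $\psi_i(t)\equiv\mathrm E[D_i(t)\mid X_1,\dots,X_{i-1}]$. The martingale $\mathrm E[W\mid X_1,\dots,X_i]$ ends at $\lambda_1L_n+\lambda_2M_n$. Its increments are $n^{-1}\{\psi_i(X_i)-\int\psi_if\}$, which are bounded by $C/n$.

Let $i/n\to u\in(0,1)$. Take four replicas of the experiment that share $X_1,\dots,X_{i-1}$ and are otherwise independent. Then
$$\mathrm E\int\psi_i^2f=\int\mathrm E[D_i^{(1)}(t)D_i^{(2)}(t)]f(t)\,dt,$$
$$\mathrm E\Big(\int\psi_i^2f\Big)^2=\iint\mathrm E[D_i^{(1)}(t)D_i^{(2)}(t)D_i^{(3)}(s)D_i^{(4)}(s)]f(t)f(s)\,dt\,ds,$$
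$$\mathrm E\Big(\int\psi_if\Big)^2=\iint\mathrm E[D_i^{(1)}(t)D_i^{(3)}(s)]f(t)f(s)\,dt\,ds.$$

For regular $s\neq t$, apply the Poisson approximation on the two disjoint windows, separately to the shared and the private observations. The limits at $s$ and $t$ are independent. At one point, two replicas have motions $\mathbb Z$ with correlation $u$, and independent $\mathbb Z^*$ and $N$.

By (2.2) and (2.3), the three displays tend to $V(u)$, $V(u)^2$ and $0$, where $V(u)\equiv\mathrm E[\lambda^T\xi(\mathbb Z)\,\lambda^T\xi(\mathbb Z_u)]$. Hence $\int\psi_i^2f-(\int\psi_if)^2\to V(u)$ in $L_1$. By bounded convergence in $u$, $n$ times the sum of the conditional variances tends to $\lambda^T\Sigma\lambda$ in probability. The martingale central limit theorem (Hall and Heyde [11], Corollary 3.1) gives (ii).

*Step 3: proof of* (iii). Now reveal $I_1,\dots,I_n$ in turn, given the data. Let $D_j^*(i)\in[-1,1]$ be $n$ times the change in $L_n^*$ when the deleted $j$th draw is restored at $X_i$. Put $\psi_j^*(i)\equiv\mathrm E[D_j^*(i)\mid\mathcal X_n,I_1,\dots,I_{j-1}]$. The $j$th conditional variance is $n^{-2}$ times
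$$\frac1n\sum_i\psi_j^*(i)^2-\Big\{\frac1n\sum_i\psi_j^*(i)\Big\}^2.\tag{2.4}$$

Take replicas sharing the data and $I_1,\dots,I_{j-1}$. By exchangeability, the three moment identities of Step 2 hold up to $O(1/n)$, with $D_j^*(1)$ and $D_j^*(2)$ conditioned on $X_1=t$ and $X_2=s$. By Step 1, each cost converges in law to $G$. If $j/n\to u$, two replicas at one point have the same $\mathbb Z$, and motions $\mathbb Z^*$ with correlation $u$. So (2.4) tends in $L_1$ to $\mathrm E\,G(\mathbb Z,\mathbb Z^*)G(\mathbb Z,\mathbb Z_u^*)$. The martingale central limit theorem, applied conditionally along almost surely convergent subsequences, gives (iii).

*Step 4: proof of* (i). At regular $t$, Lemma 2.3 bounds $S_n(0)$ and $S_n^*(0)$ in $L_2$. Hence
$$n^{1/3}\big(\mathrm E|\hat f_n(t)-f(t)|,\ \mathrm E|\hat f_n^*(t)-\hat f_n(t)|\big)\to|f(t)\dot f(t)/2|^{1/3}\,\mathrm E|S(0)|\,(1,\kappa).$$
Let $m(t)\equiv1\vee\sup_d\{f(t-d)-f(t+d)\}/d$. The weak-type Hardy–Littlewood inequality shows that $m^{1/3}$ is integrable. Lemma 2.3 with $d=t\wedge(1-t)\wedge(nm^2)^{-1/3}$ dominates the left side by $Cm^{1/3}+C\{t\wedge(1-t)\}^{-1/2}$. We may therefore integrate over $t$, and (i) follows from (ii).

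*Step 5: positivity.* The triangle inequality gives $|\kappa-2^{1/3}|\le1$. For any $\zeta\in L_2$ with Wiener chaos components $\zeta_k$, we have $\mathrm E\zeta(\mathbb Z)\zeta(\mathbb Z_u)=\sum_ku^k\mathrm E\zeta_k^2$. Thus $\tau=0$ would force $\kappa A=\mathrm E[G-H\mid\mathbb Z]$ almost surely.

By the Cameron–Martin theorem, this identity survives adding $v\{(h\wedge R)\vee(-R)\}$ to $\mathbb Z$. Letting $R\to\infty$ and using Lemma 2.1(i), it survives adding $vh$. This drift adds $v$ to both $S$ and $S^*$ and leaves $J,J^*,G,H$ unchanged. But it sends $A$ to $\pm1$ as $v\to\pm\infty$, a contradiction. Similarly, $\omega=0$ would force $G=0$, which is refuted by adding the drift to $\mathbb Z^*$. $\square$

## 3. $L_1$ confidence balls

Theorem 2.1 suggests the following procedure. Fix $\alpha\in(0,1)$ and $B\in\{1,2,\dots,\infty\}$, and let $z_\alpha$ be the upper $\alpha$ quantile of $N(0,1)$.

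- Draw $B$ ordinary bootstrap samples, and let $M_{n,B}$ be the average of their values of $L_n^*$, with $M_{n,\infty}\equiv M_n$.
- Report the ball $\{g:\|\hat f_n-g\|_1\le\hat\rho_n\}$, where
$$\hat\rho_n\equiv\frac{M_{n,B}}\kappa+\frac{z_\alpha\tau_B}{\sqrt n},\qquad\tau_B^2\equiv\tau^2+\frac{\omega^2}{\kappa^2B}.$$

Neither $\beta$ nor $K$ enters the procedure.

**Theorem 3.1.** *If $\beta>5/4$, then $\sqrt n(L_n-M_{n,B}/\kappa)\rightsquigarrow N(0,\tau_B^2)$ uniformly over $\mathcal F_\beta$, and*
$$\sup_{f\in\mathcal F_\beta}\big|\mathrm P_f(\|\hat f_n-f\|_1\le\hat\rho_n)-(1-\alpha)\big|\to0 .$$
*If $\beta=5/4$, then $\hat\rho_n-L_n=O_P(n^{-1/2})$ uniformly, and for some $C=C(K)$ the radius $\hat\rho_n+Cn^{-1/2}$ has uniform asymptotic coverage at least $1-\alpha$.*

What remains to be proved is that the two means are proportional to high accuracy.

**Proposition 3.1.** *For $\beta\in(1,2]$, uniformly over $\mathcal F_\beta$,*
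$$|n^{1/3}\mathrm EL_n-\mu(f)|+|n^{1/3}\mathrm EL_n^*-\kappa\mu(f)|=O\big(n^{-2(\beta-1)/3}+n^{-1/4}\big).$$

Replacing $f$ by its tangent makes a relative error of order $n^{-(\beta-1)/3}$ at each point. The proposition says that only the square of this error survives integration.

We need two lemmas. From now on,
$$R\equiv\lceil\log n\rceil,\qquad T_n\equiv[2Kn^{-1/3}R,\ 1-2Kn^{-1/3}R].$$
Let $s_j(y)$ be the left derivative at $0$ of the majorant of $y$ on $[-j,j]$, truncated to lie in $[-j,j]$. For $\phi:\mathbb R^2\to\mathbb R$, write
$$\phi_j\equiv\phi(s_j(Y),s_j(Y^*)),\qquad\Lambda_j\equiv\exp\Big(\int_{-j}^jr\,d\mathbb Z-\frac12\int_{-j}^jr^2\Big).$$

**Lemma 3.1.** *Suppose $f\in\mathcal F_1$, $t\in T_n$, $a,b\in[1/K,K]$, $|a-f(t)|\le n^{-1/3}$, $\int_{-R}^Rr^2\le1$, and $\phi$ is $2$-Lipschitz. Then, uniformly in all these quantities,*
$$\mathrm E\phi(S_n(0),S_n^*(0))=\mathrm E[\phi_R\Lambda_R]+O(n^{-1/4}).$$

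*Proof.* We may assume $\phi(0,0)=0$. By Lemmas 2.1 and 2.3 and the Cauchy–Schwarz inequality, replacing the slopes by $s_R(Y_n)$ and $s_R(Y_n^*)$ costs $O(1/n)$. Passing to the model (2.1) costs $O(n^{-1/3}R^2)$.

We use the following consequence of Zaitsev [17]. Take i.i.d. centered vectors with identity covariance and a finite exponential moment. Their first $n$ partial sums can be coupled with standard Gaussian partial sums so that the largest difference exceeds $C\log n$ with probability at most $1/n$.

Apply this to the unit increments of $\Pi$. Its oscillations within the relevant unit intervals are also $O(\log n)$ with probability $1-O(1/n)$. The resulting Gaussian version of (2.1) is $(\int_0^h\sqrt q\,d\mathbb Z,\int_0^h\sqrt q\,d\mathbb Z^*)$. As $q=1+O(n^{-1/3}R)$, it differs from $(\mathbb Z,\mathbb Z^*)$ by Gaussian martingales of variance $O(n^{-2/3}R^3)$. Consequently, with probability $1-O(1/n)$, the pair $(Y_n,Y_n^*)$ is within $\eta\equiv n^{-1/3}R^3$ of
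$$\Big(Y+\int_0^\cdot r,\ Y^*+\int_0^\cdot r\Big)$$
on $[-R,R]$. The law of this last pair has density $\Lambda_R$ with respect to that of $(Y,Y^*)$.

It remains to pass from paths to slopes. Suppose that the majorant of $y$ is affine on $[-d,d]$ and that $\|y-y'\|_\infty\le\eta$. The two majorants are then within $\eta$, so concavity gives $|s_R(y)-s_R(y')|\le2(R\wedge\eta/d)$.

Let $d$ be the distance from $0$ to the nearest vertex of the majorant of $Y$ or $Y^*$ on $[-R,R]$, capped at $1$. Finite vertex intensity and Lemma 2.1 give $\mathrm P(d\le x)\le Cx+Ce^{-cR^3}$, whence $\mathrm E(R\wedge\eta/d)\le C\eta R$. Since $\|\Lambda_R\|_5\le e^2$, Hölder's inequality yields
$$\mathrm E[\Lambda_R(R\wedge\eta/d)]\le C(R^{1/4}\eta R)^{4/5}=O(n^{-1/4}).\qquad\square$$

**Lemma 3.2.** *Let $\phi$ be Borel with at most linear growth. There are functions $k_j$, depending only on $\phi$ and supported in $[-j,j]$, with $\|k_j\|_2\le Ce^{-cj^3}$ and the following property. If $k\equiv\sum_{j\le R}k_j$ and $\int_{-R}^Rr^2\le1$, then*
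$$\mathrm E[\phi_R\Lambda_R]=\mathrm E\phi(S(0),S^*(0))+\int rk+O\Big(\frac1n+\sum_{j\le R}e^{-cj^3}\int_{-j}^jr^2\Big).$$
*If $\phi(-x,-y)=\phi(x,y)$, then $k$ is odd.*

*Proof.* Put $\chi_j\equiv\phi_j-\phi_{j-1}$, with $\phi_0\equiv0$. Lemma 2.1 gives $\|\chi_j\|_2\le Ce^{-cj^3}$ and $\mathrm E\phi_R=\mathrm E\phi(S(0),S^*(0))+O(1/n)$. Since $\chi_j$ depends only on the paths on $[-j,j]$, we have $\mathrm E[\phi_R\Lambda_R]=\sum_{j\le R}\mathrm E[\chi_j\Lambda_j]$.

Define $k_j$ by $\int gk_j=\mathrm E[\chi_j\int g\,d\mathbb Z]$ for all $g\in L_2$, so that $\|k_j\|_2\le\|\chi_j\|_2$. With $v\equiv\int_{-j}^jr^2\le1$,
$$\mathrm E\Big(\Lambda_j-1-\int_{-j}^jr\,d\mathbb Z\Big)^2=e^v-1-v\le v^2 .$$
The expansion follows by Cauchy–Schwarz. Finally, reflecting both paths almost surely changes the signs of both slopes, and turns $\int g\,d\mathbb Z$ into $-\int g(-h)\,d\mathbb Z(h)$. For even $\phi$ this gives $k_j(-h)=-k_j(h)$. $\square$

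*Proof of Proposition 3.1.* Take $\phi(x,y)=|x|$ for $L_n$ and $\phi(x,y)=|y-x|$ for $L_n^*$. By Lemma 2.3, the complement of $T_n$ contributes $O(n^{-2/3}R)$ to either mean.

At $t\in T_n$ use the tangent line, and write $b(t)\equiv-\dot f(t)$ and $\delta_t,w_t,r_t$ for the associated quantities. With $\epsilon\equiv n^{-(\beta-1)/3}$ we have $|r_t(h)|\le C\epsilon|h|^\beta$. Lemmas 3.1 and 3.2 show that the mean in question equals
$$\mathrm E\phi(S(0),S^*(0))\int_0^1w_t\,dt+\int_{T_n}w_t\int r_tk\,dh\,dt+O\big(n^{-1/3}(\epsilon^2+n^{-1/4})\big).$$
Since $w_t=|f(t)\dot f(t)/(2n)|^{1/3}$, the first term is $n^{-1/3}\mu(f)$ or $n^{-1/3}\kappa\mu(f)$. We must bound the second.

As $k$ is odd, $Q(h)\equiv\int_h^\infty k$ is even and supported in $[-R,R]$. Integration by parts gives
$$w_t\int r_tk\,dh=\int\{b(t)-b(s)\}\,Q\Big(\frac{s-t}{\delta_t}\Big)\,ds .$$
Restricting $s$ to $T_n$ affects a set of $t$ of measure $O(n^{-1/3}R)$. Because $\int|Q|\le C$, this costs $O(n^{-2/3}R)$. Interchanging $s$ and $t$ and averaging, the restricted double integral becomes
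$$\frac12\iint_{T_n^2}\{b(t)-b(s)\}\Big\{Q\Big(\frac{s-t}{\delta_t}\Big)-Q\Big(\frac{s-t}{\delta_s}\Big)\Big\}\,ds\,dt .$$

Put $s=t+\delta_th$. The integrand vanishes unless $|h|\le CR$. In that range, both $|b(t)-b(s)|$ and $|\delta_t/\delta_s-1|$ are at most $C\epsilon|h|^{\beta-1}=o(1)$. The inner integral is therefore bounded by
$$C\delta_t\epsilon\int_{|h|\le CR}|h|^{\beta-1}\int|k(y)|\,\mathbf 1\{|y-h|\le C\epsilon|h|^\beta\}\,dy\,dh .$$
For large $n$ the indicator forces $|y|/2\le|h|\le2|y|$. By Fubini's theorem the bound is at most $C\delta_t\epsilon^2\int|y|^{2\beta-1}|k(y)|\,dy=O(n^{-1/3}\epsilon^2)$. $\square$

*Proof of Theorem 3.1.* Take any sequence of densities in $\mathcal F_\beta$. The resamples are conditionally independent. By Theorem 2.1(iii), the conditional characteristic function of $\sqrt n(M_{n,B}-M_n)$ tends in probability to that of $N(0,\omega^2/B)$. As in Theorem 2.2 of Kosorok [13], this limit is independent of the limit in Theorem 2.1(ii). Hence
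$$\sqrt n(L_n-M_{n,B}/\kappa)-\sqrt n(\mathrm EL_n-\mathrm EL_n^*/\kappa)\rightsquigarrow N(0,\tau_B^2).$$
By Proposition 3.1 the centering is $O(n^{1/6-2(\beta-1)/3}+n^{-1/12})$. This tends to zero for $\beta>5/4$ and is bounded for $\beta=5/4$. Since $\tau_B>0$, the coverage statements follow. $\square$

In passing, Theorem 2.1(ii) and Proposition 3.1 identify $\Sigma_{11}$ with $\sigma^2$. They also give the limit theorem of [10] for $\beta>5/4$, where [6] requires $\beta>7/4$.

## 4. Necessity of the smoothness assumption

Call a possibly randomized statistic $\rho_n$ an *honest radius* on $\mathcal F_\beta$ if
$$\liminf_{n\to\infty}\inf_{f\in\mathcal F_\beta}\mathrm P_f(L_n\le\rho_n)\ge1-\alpha .$$
Call it *sharp* if $\rho_n-L_n=O_P(n^{-1/2})$ at every $f\in\mathcal F_\beta$. This is the accuracy of an oracle who knows the quantiles of $L_n$. The radius may depend on $\beta$ and $K$.

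**Theorem 4.1.** *Let $1\le\beta<5/4$, $f_0(t)\equiv3/2-t$ and $\gamma_n\equiv n^{1/3-4\beta/(4\beta+1)}$, so that $\sqrt n\,\gamma_n\to\infty$. For each $\epsilon>0$ there is $c>0$ such that every honest radius on $\mathcal F_\beta$ satisfies*
$$\liminf_{n\to\infty}\mathrm P_{f_0}(\rho_n\ge L_n+c\gamma_n)\ge1-\alpha-\epsilon .$$
*Consequently, for $\beta\in[1,2]$, an honest sharp radius on $\mathcal F_\beta$ exists if and only if $\beta\ge5/4$.*

*Proof.* We use the random-sign alternatives of Ingster [12]. Bounding confidence balls by a testing argument goes back to Li [14]. The work here is to show that these undetectable alternatives raise the error of $\hat f_n$ by order $\gamma_n$.

Let $m\equiv\lceil n^{2/(4\beta+1)}\rceil$. Let $g\ne0$ be smooth, supported in $(0,1)$, with $\int g=0$. For $\theta\in\{-1,1\}^m$ put
$$f_\theta\equiv f_0+\sum_{j=1}^m\theta_jg_j,\qquad g_j(t)\equiv c_0m^{-\beta}g(mt-j+1).$$
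For small $c_0>0$, every $f_\theta$ lies in $\mathcal F_\beta$. Let $\bar{\mathrm P}$ be the uniform mixture of the sample laws $\mathrm P_{f_\theta}$. Then
$$\mathrm E_{f_0}\Big(\frac{d\bar{\mathrm P}}{d\mathrm P_{f_0}}\Big)^2\le\prod_j\cosh\Big(n\int\frac{g_j^2}{f_0}\Big)\le\exp(Cc_0^4n^2m^{-4\beta-1})\le\exp(Cc_0^4).$$
Fix $c_0$ so small that $\bar{\mathrm P}$ and $\mathrm P_{f_0}$ are within $\epsilon$ in total variation.

Let $\Delta_\theta\equiv\|\hat f_n-f_\theta\|_1-\|\hat f_n-f_0\|_1$. We claim that, uniformly in $\theta$ and for large $n$,
$$\mathrm E_{f_\theta}\Delta_\theta\ge2c\gamma_n.\tag{4.1}$$

At $t\in T_n$, use local coordinates with $f=f_\theta$ and $\ell=f_0$. Put $e_n\equiv n^{1/3}m^{-\beta}$ and $r_0\equiv r(0)$. Then $\|r\|_\infty\le Ce_n$ and $n^{-1/12}\ll e_n\le n^{-1/15}$, so Lemmas 3.1 and 3.2 apply. The integrand of $\Delta_\theta$ at $t$ is $w\{|S_n(0)-r_0|-|S_n(0)|\}$. For $x\ne0$,
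$$|x-r_0|-|x|=-r_0\operatorname{sgn}x+p(x),\qquad p(x)\equiv2(|r_0|-|x|)_+\mathbf 1\{xr_0>0\}.$$
By Lemma 3.1, the expected integrand divided by $w$ is
$$-r_0\,\mathrm E[\operatorname{sgn}(s_R(Y))\Lambda_R]+\mathrm E[p(s_R(Y))\Lambda_R]+o(e_n^2).\tag{4.2}$$

By Lemma 3.2 and the symmetry of $S(0)$, the first expectation is $\int rk+O(e_n^2)$, where $k$ converges in $L_1$ to a fixed function. The functions $r/e_n$ are uniformly bounded. Their integral over any interval is $O(n^{1/3}/m)=o(1)$, because each $g_j$ integrates to zero. Approximating the limit of $k$ by step functions gives $\int rk=o(e_n)$, uniformly in $t$ and $\theta$. So the first term of (4.2) is $o(e_n^2)$.

The density of $S(0)$ is continuous and positive at $0$. Hence $\mathrm Ep(S(0))\ge cr_0^2$ and $\|p(S(0))\|_2\le Ce_n^{3/2}$. Also $\|\Lambda_R-1\|_2\le Ce_nR^{1/2}$, and $s_R(Y)=S(0)$ outside an event of probability $Ce^{-cR^3}$. The second term of (4.2) is therefore at least $cr_0^2-o(e_n^2)$.

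We now integrate over $t$. Since $r_0=(f_\theta-f_0)(t)/w$, we have
$$\int_{T_n}wr_0^2\,dt\asymp n^{1/3}m^{-2\beta}=n^{-1/3}e_n^2\asymp\gamma_n .$$
The complement of $T_n$ contributes at most $Cn^{-1/3}Rm^{-\beta}=o(\gamma_n)$ in absolute value. This proves (4.1).

By Lemma 2.2, moving one observation changes $\Delta_\theta$ by at most $4/n$. The Efron–Stein inequality gives $\operatorname{var}\Delta_\theta\le8/n=o(\gamma_n^2)$. Thus $\mathrm P_{f_\theta}(\Delta_\theta\ge c\gamma_n)\to1$ uniformly in $\theta$, and honesty implies
$$\min_\theta\mathrm P_{f_\theta}\big(\rho_n\ge\|\hat f_n-f_0\|_1+c\gamma_n\big)\ge1-\alpha-o(1).$$
The event does not depend on $\theta$. Averaging over $\theta$ and passing from $\bar{\mathrm P}$ to $\mathrm P_{f_0}$ proves the bound. The last assertion follows from it and Theorem 3.1. $\square$

## 5. Discussion and open questions

Kosorok [13] observed that the smoothness behind his $L_1$ ball lets a kernel estimator converge faster than $\hat f_n$. He asked whether the assumptions could be weakened until this no longer happens. For honest sharp balls on the Hölder scale, Theorem 4.1 says that they cannot. Such balls require $\beta\ge5/4$, and there kernel estimators already attain the $L_1$ rate $n^{-5/14}$. On $\mathcal F_1$, every honest radius must overshoot at a linear density by order $n^{-7/15}$. First-order calibration is much cheaper: under A1 alone, $M_n/(\kappa L_n)\to1$ in probability.

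We have not evaluated $\kappa$, $\tau$ or $\omega$ numerically. They can be simulated once, for all data sets, from the density $f_0$. For example, Theorem 2.1 and Proposition 3.1 show that one sample of size $m$ and one resample give $L_m^*/L_m=\kappa+O_P(m^{-1/6})$. This is accurate enough for Theorem 3.1 when $m/n\to\infty$. It is the supersample device of [13], with a fixed known density in place of the kernel estimator.

Three questions remain. First, we do not know the sign of $\kappa-1$. By Theorem 2.1, the ball based on the uncorrected bootstrap quantile has limiting coverage $0$ if $\kappa<1$ and $1$ if $\kappa>1$, at every level and for every density satisfying A1.

Second, for $1<\beta<5/4$, Proposition 3.1 gives an honest radius that overshoots by $O_P(n^{(1-2\beta)/3})$, while Theorem 4.1 gives the lower bound $\gamma_n$. The two rates meet at $\beta=5/4$, and the optimal rate below that value is open.

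Third, the same construction may work for the current status estimator, which has the same local limit. There the cost of adding an observation involves the density of the observation times, so a weighted $L_1$ distance would presumably be needed to keep the variances universal.
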